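Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Variance-Penalized Markov Control Against an Adversary: Bellman Equations and Undecidability

In a variance-penalized Markov decision process (MDP), an agent maximizes the long-run average reward minus a multiple of the long-run variance. This paper asks whether dynamic programming can solve the problem when an adversary controls some of the states. If all the Markov chains are regular, it can: the Bellman equation has a solution that gives the value of the game. Without regularity, no algorithm can. It is undecidable whether the adversary can hold the agent to a given score, even when the players move in turns, observe everything, and are certain to reach an absorbing state. The long-horizon value is also undecidable when the sample variance is penalized. In both cases the value can be transcendental. The proof further shows that stochastic games with three reachability objectives are undecidable under randomized policies.

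**Keywords:** variance-penalized MDPs; Bellman equation; stochastic games; multiple objectives; undecidability

## 1. Introduction

A finite MDP with average reward is solved by a finite system of Bellman equations. This remains true when some states are handed to an adversary, who may represent a competitor or an uncertain environment. It also remains true when the chains have several recurrent classes. A risk-averse decision-maker would like a theory of the same scope for the average reward minus $\theta$ times the variance.

Filar et al. (1989) solved the one-player problem by quadratic programming, and Baykal-Gürsoy and Ross (1992) also treated variability along each sample path. Gosavi (2014) proposed a Bellman equation in which rewards are centered at a scalar $\rho$. He assumed that the equation has a solution and that all chains are regular. He asked for a proof of existence, an analysis without regularity, and an extension to interacting decision-makers.

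For one player, Brázdil et al. (2013) give decision procedures without regularity, and Xia and Ma (2023) find global optima by searching over the centering scalar. Hu and Xia (2025) study cooperating players under an ergodicity assumption.

The present work treats two opposed players who move in turns. Under regularity, the Bellman equation is shown to be solvable and correct (Theorem 2.5). The main contribution is that, without regularity, the problem is *undecidable* under both standard definitions of variance (Theorems 3.3 and 4.1). The entire run of any counter machine can be written into the digits of the value. Hence no other finite Bellman equation can repair the theory.

The proof passes through games with several expected payoffs. Chen et al. (2013) showed that meeting several thresholds with a *deterministic* policy is undecidable, and left open the standard case of randomized policies. Brenguier and Forejt (2016) proved decidability for two objectives in stopping games. Ashok et al. (2020) gave an approximation algorithm and recorded the exact problem as open. Corollary 3.4 proves undecidability with three objectives, which is therefore the smallest possible number for stopping games.

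Several ingredients have precedents. Balaji et al. (2019) simulate arithmetic programs by value iteration. Piribauer and Baier (2020) sum a recurrence over a random horizon to obtain a rational threshold. The splitting of weights at the agent's moves comes from Aumann and Maschler (1995), and penalties for mistimed moves are familiar from timed games (Bouyer et al., 2015). The new steps are to build an unbounded counter that randomization cannot corrupt and to run value iteration exactly along it.

Section 2 develops the Bellman equations. Sections 3 and 4 contain the two constructions. Examples follow in Section 5 and open questions in Section 6. The longer proofs are in the appendices.

## 2. Variance-Penalized Games

### 2.1 *Notation and Background*

The finite state set $\mathcal S$ is divided between the agent and the adversary. The owner of state $i$ picks an action $a$ from a finite set $\mathcal A(i)$. The system then moves to $j$ with probability $p(i,a,j)$ and pays $r(i,a,j)$. The initial state is fixed. All data, including $\theta>0$, are rational.

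Policies, written $\mu$ for the agent and $\nu$ for the adversary, may be randomized and may depend on the whole history. By Kuhn's theorem, an initial lottery over policies is equivalent to a policy. Let $r_s$ be the reward at step $s$, let $\bar r_n=\frac1n\sum_{s\le n}r_s$, and let $\rho_n=\mathsf E\bar r_n$.

**Definition 2.1:** The *score* and the *sample score* over $n$ steps are

$$\phi_n=\rho_n-\frac\theta n\sum_{s\le n}\mathsf E(r_s-\rho_n)^2,\qquad \psi_n=\mathsf E\Big[\bar r_n-\frac\theta n\sum_{s\le n}(r_s-\bar r_n)^2\Big].$$

The long-run score is $\phi(\mu,\nu)=\liminf_n\phi_n$.

For stationary policies, $\phi$ is the criterion of Filar et al. (1989) and Gosavi (2014).

**Definition 2.2:** The *lower* and *upper values* are

$$\underline\phi=\sup_\mu\inf_\nu\phi(\mu,\nu),\qquad \overline\phi=\inf_\nu\sup_\mu\phi(\mu,\nu).$$

The value of the $n$-step game with payoff $\psi_n$ is denoted $\psi_n^*$.

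Thus $\overline\phi$ is the optimal score in the worst environment. The number $\psi_n^*$ exists by backward induction and does not depend on who commits first.

A game is *stopping* if, for some $n$ and $\eta>0$, an absorbing state is reached within $n$ steps with probability at least $\eta$, from every state and under all policies. Each absorbing state pays a constant reward. If $R$ is the reward of the absorbing state reached, then $\phi=\mathsf ER-\theta\operatorname{Var}R$.

Dividing all rewards by $\theta$ converts a problem with penalty 1 into one with penalty $\theta$, and divides the scores by $\theta$. All constructions will therefore use $\theta=1$.

### 2.2 *Bellman Equations*

Put $f_y(r)=r-\theta(r-y)^2$ and $G_n(y)=\frac1n\sum_{s\le n}\mathsf Ef_y(r_s)$. Then $G_n(y)=\phi_n-\theta(\rho_n-y)^2$, so

$$\phi_n=\max_yG_n(y)\le \mathsf E\max_y\frac1n\sum_{s\le n}f_y(r_s)=\psi_n. \tag{1}$$

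Let $\gamma(y)$ be the value of the average-reward game with rewards $f_y(r)$. Both players have deterministic stationary optimal policies $\mu_y,\nu_y$ in that game (Liggett and Lippman, 1969). Thus, for all $\mu$ and $\nu$,

$$\liminf_nG_n(y;\mu_y,\nu)\ge\gamma(y)\ge\limsup_nG_n(y;\mu,\nu_y). \tag{2}$$

**Proposition 2.3:** *In every game, $\underline\phi=\phi_*\equiv\max_y\gamma(y)$. This number is rational and computable.*

**Assumption 2.4 (regularity).** Every pair of deterministic stationary policies induces an irreducible Markov chain.

**Theorem 2.5:** *Under Assumption 2.4, $\underline\phi=\overline\phi=\phi_*$ and $\psi_n^*=\phi_*+O(n^{-1/2})$. Moreover, there are $\rho_*$ and $J$ such that*

$$\phi_*+J(i)=\operatorname*{opt}_{a\in\mathcal A(i)}\sum_jp(i,a,j)\big[r(i,a,j)-\theta(r(i,a,j)-\rho_*)^2+J(j)\big]\quad\forall i, \tag{3}$$

*where opt is max at the agent's states and min at the adversary's. Some stationary pair that uses only optimizing actions, with the agent's policy deterministic, has average reward $\rho_*$.*

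Both proofs are in Appendix A. With no adversary, the last part is the existence statement in Assumption 2.9 of Gosavi (2014).

It matters that $\rho_*$ maximizes $\gamma$. With one state, two actions paying 0 and 1, and $\theta=2$, the inferior action is also consistent with its own average reward.

### 2.3 *A vector version of the Bellman equation*

Without regularity, the adversary may have to guard against several centering scalars at once. This leads to vector payoffs.

**Definition 2.6:** A *vector game* is a finite stopping game made of max nodes, min nodes, chance nodes, and leaves. Each leaf ends the game with a payoff $g\in\mathbb Q^3$. For a policy $\nu$ of the minimizer starting at node $i$, let $x_l(\nu)=\sup_\mu\mathsf Eg_l$. For $\pi\in\mathbb R^3_+$, define

$$V_i(\pi)=\min_\nu\pi\cdot x(\nu),\qquad \overline V_i=\min_\nu\max_lx_l(\nu),\qquad \underline V_i=\max_l\min_\nu x_l(\nu).$$

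The next lemma restates the set equations of Chen et al. (2013) through support functions.

**Lemma 2.7:** *These minima are attained, and $\overline V_i$ is the maximum of $V_i$ over the probability simplex. At a leaf, $V_i(\pi)=\pi\cdot g$. At a chance node, $V_i$ is the expectation of the successors' functions, and at a min node it is their minimum. At a max node with successors $j_a$,*

$$V_i(\pi)=\max\Big\{\sum_aV_{j_a}(\pi^a):\ \pi^a\in\mathbb R^3_+,\ \sum_a\pi^a=\pi\Big\}. \tag{4}$$

**Proof:** The policy space is compact in the product topology. The map $x(\cdot)$ is continuous, being a uniform limit of its finite-horizon truncations. Hence the minima are attained, and $X_i=\{x(\nu)\}_\nu+\mathbb R^3_+$ is closed. Mixing policies shows that $X_i$ is convex. The formula for $\overline V_i$ follows from the minimax theorem.

Continuation policies can be chosen separately after each first move. Therefore $X_i$ is the weighted sum of the successors' sets at a chance node, the convex hull of their union at a min node, and their intersection at a max node. Now take lower support functions. For convex sets with a common interior point, the support function of the intersection is the convolution (4), with the extremum attained (Rockafellar, 1970, Corollary 16.4.1). □

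**Lemma 2.8:** *A vector game with payoffs in $[-2,2]^3$ and initial node $i$ can be turned into a stopping variance-penalized game with $\theta=1$, $\overline\phi=\overline V_i$, and $\underline\phi=\underline V_i$.*

**Proof:** Give the max nodes to the agent and the min nodes to the adversary. Add absorbing states paying $-2,2,6,10,14$, and let $(y_1,y_2,y_3)=(2,6,10)$. At a leaf $g$, the agent selects $l\in\{1,2,3\}$. Then $R$ equals each of $y_l\pm4$ with probability $(y_l-g_l)/32$, and equals $y_l$ otherwise.

This lottery has mean $y_l$ and variance $y_l-g_l$. The best value of $\mathsf Ef_y(R)$ at the leaf is therefore

$$g^{(y)}=\max_l\,[g_l-(y-y_l)^2].$$

Let $y_k$ be nearest to $y$. For $l\ne k$ one has $(y-y_l)^2\ge4$. Hence $g^{(y)}\le g_k$ at every leaf, with equality when $y=y_k$. By (1),

$$\sup_\mu\phi(\mu,\nu)=\sup_y\sup_\mu\mathsf Eg^{(y)}=\max_lx_l(\nu),$$

which gives the upper value. The same comparison gives $\max_y\gamma(y)=\underline V_i$, and Proposition 2.3 gives the lower value. □

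## 3. Undecidability of the Long-Run Score

A *counter machine* has finitely many instructions and nonnegative integer counters. An instruction either increments a counter and jumps, or tests a counter, decrements it if positive, and jumps according to the outcome. One instruction is marked. Let $h_N=1$ if it is the current instruction after $N$ steps, and $h_N=0$ otherwise. Put

$$H(\lambda)=\sum_{N\ge0}h_N\lambda^N,\qquad 0<\lambda<1.$$

Whether $H(\lambda)>0$ is the halting problem. It is undecidable even for one fixed program with variable initial counters (Minsky, 1967). The machine is first expressed as a value iteration.

**Lemma 3.1:** *One can compute a positive integer $D$, a nonzero vector $b\in\mathbb Z^K$, and finitely many rational probability vectors $P_{kaa'}$ such that the operator*

$$T_k(z)=\max_a\min_{a'}P_{kaa'}\cdot z,\qquad k=1,\dots,K,$$

*satisfies $(T^Nb)_1=D^{-N}h_N$ for all $N$. Only $b$ depends on the initial counters.*

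**Proof:** Let $\zeta$ list the 0–1 indicators of the instructions, marked one first, followed by the counters. For a test with indicator $e$ on counter $c$, the two outcomes are indicated by $\min(e,c)$ and $e-\min(e,c)$. So one step is a map $F$ whose coordinates are integer combinations of the coordinates of $\zeta$ and such minima.

Use $-\min(e,c)=\max(-e,-c)$ and distribute the sums. Each coordinate of $F$ and of $-F$ becomes a maximum of minima of linear forms. Let $D$ bound the $\ell_1$ norms of their coefficient vectors. Each form equals $D\,P\cdot(\zeta,-\zeta)$ for a probability vector $P$, with spare mass divided equally between $\zeta_1$ and $-\zeta_1$. Then $T(\zeta,-\zeta)=(F(\zeta),-F(\zeta))/D$. Take $b=(\zeta_0,-\zeta_0)$, where $\zeta_0$ is the initial configuration. □

Note that $T$ commutes with positive scaling and with adding a constant to all coordinates. Set $\kappa=1/(8\|b\|_\infty)$, so that $\|\kappa T^Nb\|_\infty\le1/8$ for all $N$.

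The weights will be written in coordinates $q=(u,v,w)$, where

$$\pi=(u,\ u+v+w,\ u+v-w).$$

They range over the cone $\mathcal K=\{u\ge0,\ |w|\le u+v\}$. A leaf is specified by its linear form $\pi\cdot g$ in these coordinates. Let $\epsilon=1/24$. The following blocks are needed, where $F$ is a set of forms and $j$ is a node.

- $\mathsf{Min}(F)$ is a min node whose successors are the leaves in $F$.
- $\mathsf{Guard}(F,j)$ moves to $j$ with probability $\epsilon$, and otherwise to $\mathsf{Min}(F)$.
- $\mathsf{Max}(j_1,j_2,\dots)$ is a max node with successors $\mathsf{Guard}(\{w,-w,v\},j_a)$.
- $\mathsf{Proj}(d,L,j)$ is a max node with successors $\mathsf{Guard}(\{\pm L\},j)$ and $\mathsf{Min}(F_d)$. For $\sigma=\pm1$, the set $F_d$ is $\{\pm u,\pm(w-\sigma v)\}$ if $d=(0,1,\sigma)$, and $\{\pm v,\pm(w-\sigma u)\}$ if $d=(1,0,\sigma)$.

Two projections in succession give

$$\mathsf{HalfV}(j)=\mathsf{Proj}\big((0,1,1),\tfrac{v+3w}4,\ \mathsf{Proj}((0,1,-1),-w,j)\big),$$

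$$\mathsf{HalfU}(j)=\mathsf{Proj}\big((1,0,1),\tfrac{u+3w}4,\ \mathsf{Proj}((1,0,-1),-w,j)\big).$$

In each projection, only one split in (4) escapes a penalty. The two splits together halve $v$ or $u$. The ratio $v/u=2^N$ then serves as a counter.

**Steps in the Construction:**

**Step 1.** Create min nodes $1,\dots,K$. The successors of node $k$ are $\mathsf{HalfV}(C_k)$ and the leaf

$$\ell_k=\tfrac12v-\tfrac34u+\kappa b_ku.$$

Here $C_k$ is the $\mathsf{Max}$ block over min nodes $(k,a)$. At $(k,a)$ the minimizer picks $a'$, and chance then picks one of the nodes $1,\dots,K$ according to $P_{kaa'}$.

**Step 2.** Create a node $O$ that moves with equal probabilities to node 1 and to $\mathsf{HalfU}(O)$. Create a node $O'$ that moves with equal probabilities to $O$ and to the leaf $u/(8-2\epsilon^5)$.

**Step 3.** Let $O''=\mathsf{Guard}(\{\pm(u-v),\pm w\},O')$. The initial node is a max node with successors $O''$ and the zero leaf.

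**Theorem 3.2:** *This is a vector game with payoffs in $[-2,2]^3$. At its initial node,*

$$\underline V=0,\qquad \overline V=\frac{\kappa}{480}\,H\Big(\frac{\epsilon^5}{4D}\Big).$$

The proof is in Appendix B. Together with Lemma 2.8, it yields the main result.

**Theorem 3.3:** *Fix any rational $\theta>0$. From a counter machine one can compute a stopping game, a rational $c>0$, and an integer $B\ge2$ such that*

$$\underline\phi=0,\qquad\overline\phi=c\,H(1/B).$$

*Hence it is undecidable whether $\overline\phi>0$, and whether $\overline\phi=\underline\phi$. This holds with five absorbing states and a fixed total number of states.*

The fixed number of states comes from using a fixed program. The construction also applies when the agent commits first and must meet several specifications.

**Corollary 3.4:** *For stopping games, it is undecidable whether the agent has a policy that ensures, against every policy of the adversary,*

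*(i) that each of three given sets of states is reached with probability at least $1/2$;*

*(ii) as a separate problem, that the long-run mean lies in $[-2,2]$ and the long-run variance is at most 18.*

**Proof:** In the game of Theorem 3.2, give the min nodes to the agent and the max nodes to the adversary. The agent has a policy with $x\le0$ if and only if $H=0$.

For (i), let leaf $g$ lead to a random absorbing state that belongs to the $l$th set with probability $(2-g_l)/4$, independently for $l=1,2,3$.

For (ii), let the adversary choose at leaf $g$ among three lotteries for $R$:

- one on $\{0,4\}$ with mean $2+g_1$;
- one on $\{0,-4\}$ with mean $-2-g_2$;
- one on $\{0,\pm5\}$ with mean 0 and second moment $18+g_3$.

These have, respectively, the largest mean, the smallest mean, and the largest second moment. So the extreme means are $2+x_1$ and $-2-x_2$. Since the third lottery has mean zero, the supremum of the variance is $18+x_3$. □

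## 4. Undecidability of the Sample Score

Theorem 3.3 exploits a gap between the two orders of commitment. The sample score has no such gap, so it might be expected to be tractable. However, elapsed time and accumulated reward can also hold a counter.

Give each action a *label* $(m,c)$. Its reward is a three-point lottery with mean $m$ and $\mathsf E[r-r^2]=c-C$. Here $C$ is a common constant, large enough to make every required variance $m-m^2-c+C$ nonnegative. Such lotteries fit the model after each state is replaced by three copies. Labels not specified below are $(0,0)$.

Let $t$ be the elapsed fraction of the horizon $n$, and let $x$ be the sum of the labels $m$ so far, divided by $n$. In this section and Appendix C, put

$$\delta=10^{-4},\qquad\epsilon=10^{-8},\qquad \xi=\tfrac{t+x}2-\delta,\qquad\eta=\tfrac{t-x}2-\delta.$$

Three blocks are used.

- $\mathsf{End}(\ell)$ is defined for $\ell=\alpha_0+\alpha_1t+\alpha_2x$ with $|\alpha_0|,|\alpha_1|\le1$ and $|\alpha_2|\le2$. Chance selects an absorbing state labeled $(m,\alpha_0+\alpha_1-4)$, where $m\in\alpha_2/2+\{0,\pm2\}$, $\mathsf Em=\alpha_2/2$, and $\mathsf Em^2=2-\alpha_1$. This is possible because the required variance lies in $[0,3]$.
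- In $\mathsf{Wait}(\sigma,\ell,j)$, with $\sigma=\pm1$, the adversary repeats a loop labeled $(\sigma,0)$ as long as desired. On leaving, play moves to $j$ with probability $\epsilon$. Otherwise the agent chooses between $\mathsf{End}(\ell)$ and $\mathsf{End}(-\ell)$.
- For $\omega\in\{\frac12,-1,2\}$, let $\mathsf{Scale}_\omega(j)=\mathsf{Wait}(1,\xi-\omega\eta,\mathsf{Wait}(-1,\eta-\xi,j))$.

**Steps in the Construction:**

**Step 1.** Create adversary states $1,\dots,K$. At state $k$, the choices are $\mathsf{End}(\frac34\delta-\xi+\delta\kappa b_k)$ and $\mathsf{Scale}_2(C_k)$. At $C_k$, the agent picks $a$, the adversary picks $a'$, and chance picks one of the states $1,\dots,K$ according to $P_{kaa'}$.

**Step 2.** The initial state $O$ moves with equal probabilities to $\mathsf{Scale}_{-1}(1)$ and to $\mathsf{Scale}_{1/2}(O)$.

**Theorem 4.1:** *Fix any rational $\theta>0$. From a counter machine one can compute a game, a rational $c>0$, and an integer $B\ge2$ such that $\psi_n^*\to c\,H(1/B)$. Hence it is undecidable whether $\lim_n\psi_n^*>0$, even when the limit is promised to exist.*

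The game is the one above, with its rewards shifted and rescaled. Appendix C contains the proof.

## 5. Examples

### 5.1 *Two regimes*

Let $\theta=1$. The adversary permanently selects regime A or B, and the agent then permanently selects one of two production modes. Rewards are independent over time. The two modes have means 2 and 6. Their variances are $(1,7)$ in regime A and $(3,5)$ in regime B, so their scores are $(1,-1)$ and $(-1,1)$.

By the argument of Lemma 2.8, choosing A with probability $\alpha$ holds the agent to $|2\alpha-1|$. The same argument gives $\max_y\gamma(y)=-1$. Under the sample score, the agent simply takes the better mode in each regime. Thus

$$\underline\phi=-1,\qquad\overline\phi=0,\qquad\lim_n\psi_n^*=1.$$

The three quantities that agree under regularity are all different here.

### 5.2 *A transcendental value*

Take a machine that computes $k!$ from $(k-1)!$ in its $k$th round and visits the marked instruction once per round. The visit times satisfy $N_k=\Theta(k!)$, so $H(1/B)=\sum_kB^{-N_k}$ is a Liouville number. The values $\overline\phi$ in Theorem 3.3 and $\lim\psi_n^*$ in Theorem 4.1 are then transcendental.

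A real number uniquely determined by finitely many polynomial equations, inequalities, maxima, and minima with rational coefficients is algebraic, by the Tarski–Seidenberg theorem. No Bellman system of this kind determines these values, even if it is designed for the single instance.

## 6. Conclusions

Against an adversary, regularity makes one centering scalar sufficient, and variance-penalized control has a Bellman equation of the expected form. Without regularity, one scalar still gives the lower value. The upper value and the limiting sample value, however, can encode arbitrary computations. These negative results concern exact answers and use both players. They do not rule out approximation.

Three questions remain.

(1) Corollary 3.4(ii) bounds the mean on both sides. Is the problem decidable with only a lower bound on the mean and an upper bound on the variance?

(2) What is the complexity of approximating $\overline\phi$ to a given number of digits?

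(3) Does regularity restore decidability for the discounted criterion of Filar et al. (1989)?

## Appendix A Proofs of Proposition 2.3 and Theorem 2.5

Let $I$ be the smallest interval containing the rewards. All maxima over $y$ are attained in $I$. For stationary pairs, write $G=\lim_nG_n$.

**Proof:** (Proposition 2.3) By (1) and (2), the policy $\mu_y$ guarantees $\gamma(y)$. Hence $\underline\phi\ge\phi_*$.

Now fix $\mu$, and list the adversary's deterministic stationary policies as $\nu^1,\dots,\nu^M$. Along some subsequence of horizons, each $G_n(\cdot\,;\mu,\nu^l)$ converges uniformly on $I$ to a concave quadratic $G^l$. By (2), $\min_lG^l(y)\le\phi_*$ for every $y\in I$. The minimax theorem gives probabilities $\alpha_l$ with $\max_{y\in I}\sum_l\alpha_lG^l(y)\le\phi_*$. By (1), the corresponding mixture of the $\nu^l$ holds $\liminf\phi_n$ to at most $\phi_*$.

Finally, $\gamma(y)+\theta y^2$ is a maximum of minima of finitely many computable rational affine functions, one for each deterministic stationary pair. So $\phi_*$ is rational and computable. □

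**Proof:** (Theorem 2.5) In an irreducible game, the average-reward optimality equation has a solution (Hoffman and Karp, 1966). Thus, for every $y$, Equation (3) holds with $(\gamma(y),y,J_y)$ in place of $(\phi_*,\rho_*,J)$. Normalize $J_y$ to vanish at a fixed state. It then solves the Poisson equation of one of finitely many irreducible chains, and so is bounded uniformly over $y\in I$. Take $\mu_y,\nu_y$ to be optimizing selectors. Let $\rho_*$ maximize $\gamma$, and put $\mu_*=\mu_{\rho_*}$. This gives (3).

For $y>\rho_*$,

$$G(y;\mu_*,\nu_y)\le\gamma(y)\le\phi_*\le G(\rho_*;\mu_*,\nu_y).$$

The average reward $\rho$ of this pair therefore satisfies $|\rho-y|\ge|\rho-\rho_*|$, that is, $\rho\le(y+\rho_*)/2$. Let $y\downarrow\rho_*$ along a sequence on which $\nu_y$ is a fixed policy $\nu_+$. Then $(\mu_*,\nu_+)$ has average reward at most $\rho_*$, and $G(\rho_*;\mu_*,\nu_+)=\phi_*$. Every state has positive stationary probability, so $\nu_+$ uses only minimizing actions in (3).

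Approaching from below gives such a policy $\nu_-$ with average reward at least $\rho_*$. By continuity, some statewise mixture of $\nu_+$ and $\nu_-$ has average reward exactly $\rho_*$.

The values are identified by an approachability argument in the style of Shimkin and Shwartz (1993). During steps $k^2<s\le(k+1)^2$, let the adversary use $\nu_y$ with $y=y(s)\equiv\bar r_{k^2}$, where $\bar r_0\in I$ is arbitrary. Since $\bar r_n$ maximizes $\sum_{s\le n}f_y(r_s)$, induction on $n$ gives the first inequality in

$$\max_y\sum_{s\le n}f_y(r_s)\le\sum_{s\le n}f_{\bar r_s}(r_s)\le\sum_{s\le n}f_{y(s)}(r_s)+O(\sqrt n).$$

The second holds because $|\bar r_s-y(s)|=O(s^{-1/2})$.

On each block of steps, the optimality equation bounds the conditional expectation of the last sum by $\phi_*$ times the block length, plus $O(1)$. There are $O(\sqrt n)$ blocks. Hence $\phi_n\le\psi_n\le\phi_*+O(n^{-1/2})$, uniformly in $\mu$. Conversely, $\mu_*$ ensures $\psi_n\ge\phi_n\ge G_n(\rho_*)\ge\phi_*-O(1/n)$. □

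## Appendix B Proof of Theorem 3.2

Lemma B.1 shows that the guards enforce the intended splits exactly. Lemma B.2 shows that nodes $1,\dots,K$ carry out value iteration along the rays $v/u=2^N$. The theorem then follows by summing over $N$.

Every cycle in the construction passes through a guard, which ends the game within two steps with probability at least $1-\epsilon$. So the game is stopping.

Each leaf is a form $\alpha_1u+\alpha_2v+\alpha_3w$ with coefficients in $[-1,1]$. Its payoff vector is

$$g=\big(\alpha_1-\alpha_2,\ \tfrac{\alpha_2+\alpha_3}2,\ \tfrac{\alpha_2-\alpha_3}2\big)\in[-2,2]\times[-1,1]^2.$$

Every $x(\nu)$ lies in the same box, so the form $\pi\cdot x(\nu)$ has coefficients in $[-4,4]$. With $\|\cdot\|$ denoting the $\ell_1$ norm in $(u,v,w)$, it follows that

$$|V_i(q)-V_i(q')|\le4\|q-q'\|\quad\text{on }\mathcal K,\text{ for every node }i. \tag{B1}$$

Let $\mathcal Q=\{(u,v,0):u,v\ge0\}$, and omit the last coordinate for points of $\mathcal Q$.

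**Lemma B.1:** *For $q=(u,v)\in\mathcal Q$,*

$$V_{\mathsf{HalfV}(j)}(u,v)=\epsilon^2V_j(u,v/2),\qquad V_{\mathsf{HalfU}(j)}(u,v)=\epsilon^2V_j(u/2,v),$$

$$V_{\mathsf{Max}(j_1,j_2,\dots)}(q)=\epsilon\max\Big\{\sum_aV_{j_a}(q_a):\ q_a\in\mathcal Q,\ \sum_aq_a=q\Big\}.$$

**Proof:** Each block $\mathsf{Proj}(d,L,j)$ in use has $d\in\mathcal K$, $\|d\|=2$, and $L(d)=1$. The linear map $\Pi q=q-L(q)d$ therefore annihilates $d$ and has norm at most 3. Let $|q|_d=\max_{f\in F_d}f(q)$. Every $q$ is within distance $2|q|_d$ of the line through $d$, so $\|\Pi q\|\le6|q|_d$.

By Lemma 2.7, the value of the block at $q\in\mathcal K$ is the maximum of

$$\epsilon V_j(q')-(1-\epsilon)|L(q')|-|q''|_d \tag{B2}$$

over $q',q''\in\mathcal K$ with $q'+q''=q$. Suppose that $L(q)\ge0$ and $\Pi q\in\mathcal K$. Since $\Pi q-q'=-L(q')d+\Pi q''$, inequality (B1) gives

$$\epsilon V_j(q')\le\epsilon V_j(\Pi q)+8\epsilon|L(q')|+24\epsilon|q''|_d.$$

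With $\epsilon=1/24$, expression (B2) is thus at most $\epsilon V_j(\Pi q)$. Equality holds at $q'=\Pi q$ and $q''=L(q)d$.

In $\mathsf{HalfV}$, the two projections are

$$(u,v,0)\mapsto(u,\tfrac34v,-\tfrac14v)\mapsto(u,\tfrac12v,0).$$

Both have $L(q)=v/4\ge0$, and both images lie in $\mathcal K$. This proves the first formula. The second follows with the roles of $u$ and $v$ exchanged.

In a $\mathsf{Max}$ block, a split $q=\sum_aq_a$ in $\mathcal K$ earns

$$\epsilon\sum_aV_{j_a}(q_a)-(1-\epsilon)\Delta,\qquad \Delta=\sum_a\max(|w_a|,-v_a).$$

Set every $w_a$ to zero. Raise the negative $v_a$ to zero, and lower the positive ones by the same total while keeping them nonnegative. This is possible because $v\ge0$. The result is a split in $\mathcal Q$, at total distance at most $3\Delta$ from the old one. The change loses at most $12\epsilon\Delta$ and saves $(1-\epsilon)\Delta$. So splits in $\mathcal Q$ suffice. □

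**Lemma B.2:** *Let $z^N=\kappa T^Nb$ and $\Lambda_N(u,v)=2^{-N-1}v-\frac34u$. For all $N\ge0$ and $k\le K$,*

$$V_k(u,v)\le\epsilon^{3N}\big(\Lambda_N(u,v)+z^N_ku\big)\quad\text{on }\mathcal Q,$$

*with equality at $(1,2^N)$.*

**Proof:** For $N=0$, the right side is the leaf $\ell_k$, which gives the inequality. At $(1,1)$ this leaf is at most $-1/8$. The other successor of $k$ has value $\epsilon^2V_{C_k}(1,\frac12)\ge-6\epsilon^2>-1/8$. So equality holds there.

Assume the claim for $N$. Averaging and then minimizing gives, on $\mathcal Q$,

$$V_{(k,a)}\le\epsilon^{3N}\big(\Lambda_N+u\min_{a'}P_{kaa'}\cdot z^N\big)\le\epsilon^{3N}\big(\Lambda_N+z_k^{N+1}u\big).$$

For an $a$ attaining the maximum in $T_k(z^N)$, both inequalities are equalities at $(1,2^N)$.

The last bound is linear and is the same for every $a$, so no split can exceed it. At $(1,2^N)$, giving all the weight to the maximizing $a$ attains it. By Lemma B.1,

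$$V_{\mathsf{HalfV}(C_k)}\le\epsilon^{3N+3}\big(\Lambda_{N+1}+z_k^{N+1}u\big)\quad\text{on }\mathcal Q,$$

with equality at $(1,2^{N+1})$. At that point the right side is $\epsilon^{3N+3}(z_k^{N+1}-\frac14)<0$, whereas $\ell_k\ge1/8$. Taking the minimum with $\ell_k$ completes the induction. □

**Proof:** (Theorem 3.2) Lemmas 3.1 and B.2, with homogeneity, give

$$V_1(2^{-N},1)=(\epsilon^3/2)^N\big(\kappa D^{-N}h_N-\tfrac14\big).$$

By Lemma B.1, $V_O(u,1)=\frac12V_1(u,1)+\frac12\epsilon^2V_O(u/2,1)$. Iterate this identity, noting that the remainder vanishes by (B1). With $\lambda=\epsilon^5/(4D)$,

$$V_O(1,1)=\frac12\sum_{N\ge0}\Big(\frac{\epsilon^5}4\Big)^N\big(\kappa D^{-N}h_N-\tfrac14\big)=\frac\kappa2H(\lambda)-\frac1{8-2\epsilon^5}.$$

Hence $V_{O'}(1,1)=\kappa H(\lambda)/4$.

The probability simplex is the part of $\mathcal K$ where $3u+2v=1$. Put $q_0=(\frac15,\frac15,0)$ and $\Delta=\max(|u-v|,|w|)$. On the simplex, $\|q-q_0\|=|u-v|+|w|\le2\Delta$. Therefore

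$$V_{O''}(q)=\epsilon V_{O'}(q)-(1-\epsilon)\Delta\le\epsilon V_{O'}(q_0)-(1-9\epsilon)\Delta.$$

The maximum is attained at $q_0$, and so $\overline V_{O''}=\epsilon\kappa H(\lambda)/20=\kappa H(\lambda)/480$.

The vertices of the simplex are $(1,-1,0)$ and $(0,\frac12,\pm\frac12)$. At each of them, $\Delta\ge\frac12$ and $V_{O'}\le2$. Hence $\underline V_{O''}<0$. The initial node replaces each of $\overline V_{O''}$ and $\underline V_{O''}$ by its maximum with zero, which gives the theorem. □

## Appendix C Proof of Theorem 4.1

The proof passes to a limit of the finite-horizon values, shows that the adversary must wait for exactly the intended times, and then solves the resulting recurrences.

With $\theta=1$, one has $\psi_n=\mathsf E[\frac1n\sum_s(r_s-r_s^2)+\bar r_n^2]$. Let $(m_s,c_s)$ be the label used at step $s$. The variables $r_s-m_s$ are bounded martingale differences. Hence, uniformly over policies,

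$$\psi_n=\mathsf E\Big[\frac1n\sum_sc_s+\Big(\frac1n\sum_sm_s\Big)^2\Big]-C+O(n^{-1/2}).$$

For $|x|\le1$ and $t\in\{0,\frac1n,\dots,1\}$, let $W_i^n(t,x)$ be the value from state $i$ with $n(1-t)$ steps left and payoff

$$2+\frac1n\sum_sc_s+\Big(x+\frac1n\sum_sm_s\Big)^2.$$

The three copies of a state have equal values, and

$$\psi_n^*=W_O^n(0,0)-2-C+O(n^{-1/2}). \tag{C1}$$

All labels satisfy $|m|\le3$ and $|c|\le6$. Comparing payoffs path by path shows that $|W_i^n|\le24$, and that $W^n_i$ has Lipschitz constants 30 in $t$ and 8 in $x$. Interpolate linearly in $t$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges uniformly for all $i$. Let $W$ be any such limit, restricted to the triangle $|x|\le t\le1$.

The backward induction equations pass to the limit. At states whose actions are labeled $(0,0)$, $W_i$ is the maximum, minimum, or expectation of the successors' functions. At a waiting state, it is the minimum of the exit value along the ray in direction $(1,\sigma)$, up to $t=1$. Waiting until the horizon is included, since all the functions agree at $t=1$.

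Put $Z(t,x)=x^2+2t^2$. An absorbing state labeled $(m,c)$ has value $2+c(1-t)+(x+m(1-t))^2$. Averaging over the lottery in $\mathsf{End}(\ell)$ gives

$$W_{\mathsf{End}(\ell)}=Z+(1-t)\ell. \tag{C2}$$

Each function $U_i=W_i-Z$ is bounded by 50 in absolute value, and changes at rate at most 50 in the directions $(1,\pm1)$.

**Lemma C.1:** *Suppose that $\ell$ increases at unit rate in direction $(1,\sigma)$, and that the ray from $q$ in this direction meets $\{\ell=0\}$ at a point $q'$ with time $t'\le1/12$. Then*

$$W_{\mathsf{Wait}(\sigma,\ell,j)}(q)=(1-\epsilon)Z(q')+\epsilon W_j(q').$$

**Proof:** By (C2), the adversary minimizes $Z+(1-\epsilon)(1-t)|\ell|+\epsilon U_j$ along the ray. On the ray, $dZ/dt=2\sigma x+4t\in[2t,6t]$.

Leaving at time $t'-\Delta$ instead of $t'$ raises this expression by at least

$$\big(-\tfrac12+\tfrac{11}{12}(1-\epsilon)-50\epsilon\big)\Delta>0.$$

Leaving at time $t=t'+\Delta$ raises $Z$ by at least $t^2-t'^2\ge t\Delta$. It therefore raises the whole expression by at least

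$$\big(t+(1-\epsilon)(1-t)-50\epsilon\big)\Delta>0.$$

So the minimum is at $q'$. □

**Proof:** (Theorem 4.1) Let $[a]$ denote the point with $\xi=\eta=a$. It has $x=0$ and $t=2(a+\delta)$, so play starts at $[-\delta]$.

Suppose that $-\delta\le a\le\omega a\le2\delta$. In the coordinates $(\xi,\eta)$, the two waits in $\mathsf{Scale}_\omega$ lead from $(a,a)$ to $(\omega a,a)$ and then to $(\omega a,\omega a)$. All times are at most $6\delta$. Two applications of Lemma C.1 give

$$W_{\mathsf{Scale}_\omega(j)}[a]=Y_\omega(a)+\epsilon^2W_j[\omega a], \tag{C3}$$

where $Y_\omega$ is a computable rational quadratic polynomial that does not depend on $j$.

Consider state $k$ at $[a]$, with $0<a\le\delta$. For $t\le6\delta$ one has $0\le Z\le108\delta^2$. By (C2) and Lemma C.1, the value of ending minus the value of continuing equals

$$(1-t)\big(\tfrac34\delta-a+\delta\kappa b_k\big)$$

up to an error of at most $108\delta^2+50\epsilon<\delta/16$. Here $1-t>\frac12$ and $|\kappa b_k|\le\frac18$. So the adversary ends the game at $a=\delta$ and continues at every $a\le\delta/2$.

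Induction with (C3) now yields

$$W_k[2^{-N}\delta]=\beta_N+\kappa'\epsilon^{2N}(T^Nb)_k,\qquad\kappa'=(1-4\delta)\delta\kappa,$$

where $\beta_0=Z[\delta]-(1-4\delta)\delta/4$ and $\beta_N=Y_2(2^{-N}\delta)+\epsilon^2\beta_{N-1}$.

Put $a_N=-2^{-N}\delta$. At the initial state, (C3) gives

$$W_O[a_N]=\tfrac12(Y_{-1}+Y_{1/2})(a_N)+\tfrac12\epsilon^2W_1[-a_N]+\tfrac12\epsilon^2W_O[a_{N+1}].$$

Iterating and using Lemma 3.1,

$$W_O[-\delta]=A+\tfrac12\epsilon^2\kappa'H\Big(\frac{\epsilon^4}{2D}\Big),$$

where

$$A=\frac12\sum_{N\ge0}\Big(\frac{\epsilon^2}2\Big)^N\big[(Y_{-1}+Y_{1/2})(a_N)+\epsilon^2\beta_N\big].$$

The number $A$ is rational and computable. Indeed, the polynomial terms are sums of geometric series, and for $z=\epsilon^2/2$ the recurrence for $\beta_N$ gives

$$(1-\epsilon^2z)\sum_{N\ge0}\beta_Nz^N=\beta_0+\sum_{N\ge1}Y_2(2^{-N}\delta)z^N.$$

The value $W_O[-\delta]$ is the same for every subsequential limit $W$. By (C1), $\psi_n^*$ therefore converges. Subtracting $A-2-C$ from every reward lowers every score by that amount, and leaves the limit $\frac12\epsilon^2\kappa'H(\epsilon^4/(2D))$. Dividing the rewards by $\theta$ gives the result for a general penalty. □
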